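# Pivot-EVD: Which Eigenvalues Matter for PCA with Sparse Data-Dependent Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In PCA with sparse data-dependent corruptions, vectors from an unknown $r$-dimensional subspace are observed after each coordinate has been altered in at most a fraction $b$ of the samples. Existing guarantees need the corruptions to be small, and they degrade with the ratio $\lambda_1/\lambda_r$ of the extreme eigenvalues. We ask which eigenvalues the best achievable error really depends on, and find that roughly the largest $1/b$ of them play no role. Up to a constant factor and a constant rescaling of $b$, the minimax subspace error is
$$\min\Big\{1,\ b\sqrt{\log(e/b)\textstyle\sum_{i>1/b}\lambda_i/\lambda_r}\Big\}.$$
We give a polynomial-time algorithm, pivot-EVD, that attains this error from $O(r^2\log r)$ samples. It works for corruptions of any magnitude and for every subspace, incoherent or not.

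## 1 Introduction

Principal Components Analysis (PCA) estimates the low-dimensional subspace in which a set of data vectors lies, usually by an eigenvalue decomposition (EVD) of their empirical covariance. Vaswani and Guo [1] began the study of PCA in noise that is a function of the data. Their main example is PCA with sparse data-dependent corruptions (PCA-SDDC), where each coordinate is corrupted at no more than a fraction $b$ of the time instants.

Such noise is driven by the strongest directions of the data, but it has to be told apart from the weakest. The guarantee for EVD therefore degrades with the condition number $f$. The cluster-EVD algorithm of [1] weakens this dependence without removing it, and the later results [2, 3] retain it. All of them also bound the size of the corruptions. Here we ask whether these limits belong to the problem or to the algorithms: *if the corruptions can be of any size, which eigenvalues does the best achievable error depend on?*

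**Contributions.** (1) We show that, for any spectrum and however many samples are available, every estimator has an error governed by the sum of the eigenvalues beyond index $2/b$. (2) We develop pivot-EVD, which matches this bound with $2/b$ replaced by $c/b$. Its sample complexity does not depend on $f$, the ambient dimension, or the size of the corruptions. It recovers the subspace to any precision when $b\le c/r$. If the eigenvalues after the first $c/b$ are comparable, it stays accurate up to $b$ of order $1/\sqrt{r\log r}$, however large the first $c/b$ are.

To our knowledge, this question has not been studied. The closest work is that of Diakonikolas et al. [4] on linear regression with $d$ standard Gaussian covariates and a corruption budget for each coordinate. They found transitions at the fractions $1/d$ and $1/\sqrt d$. Their noiseless case amounts to estimating a hyperplane when all but one of the coordinates are known to be standard Gaussian. We treat any codimension and any unknown covariance. In statistics, this type of corruption is called cellwise [5]; see also [6, 7, 8]. Comparisons are given in Sec. 4.

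**Notation.** A prime denotes transpose. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. The matrix $I_{\mathcal T}$ has columns $e_i$, $i\in\mathcal T$. For $n\times r$ matrices with orthonormal columns (basis matrices), the subspace error is
$$\mathrm{SE}(\hat P,P):=\|(I-\hat P\hat P')P\|.$$
This is a metric on $r$-dimensional subspaces. The letters $c,C$ denote positive constants that depend only on the constant $K$ below.

### 1.1 Problem definition

For $t=1,\dots,\alpha$ we observe
$$y_t=\ell_t+w_t,\qquad \ell_t=P\Lambda^{1/2}z_t,$$
where $P$ is an $n\times r$ basis matrix and $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_r>0)$. Both are unknown, and the goal is to estimate $\operatorname{range}(P)$. Let $\Sigma=P\Lambda P'$, $\lambda^+=\lambda_1$, $\lambda^-=\lambda_r$, $f=\lambda^+/\lambda^-$, and
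$$\operatorname{tail}(x):=\sum_{i>x}\lambda_i .$$
Let $Y$ and $W$ be the matrices with columns $y_t$ and $w_t$.

**Assumption 1.1.** The $z_t$ are independent, with zero mean and identity covariance. For a constant $K\ge1$, all unit vectors $v$ and all symmetric matrices $A$,
$$\mathbb E\exp\big((v'z_t)^2/K^2\big)\le2,\qquad \operatorname{Var}(z_t'Az_t)\le K^4\|A\|_F^2 .$$

**Assumption 1.2.** Every row of $W$ has at most $b\alpha$ nonzero entries.

The locations and values of these entries are unknown and may depend on all the data. The model of [1] is the special case
$$w_t=I_{\mathcal T_t}M_{s,t}\ell_t,\qquad \|M_{s,t}P\|\le q,$$
where $\mathcal T_t$ and $M_{s,t}$ are deterministic and each index lies in at most $b\alpha$ of the sets $\mathcal T_t$. We call such corruptions *oblivious of level $q$*. Our $b$ corresponds to $\beta/\alpha$ in [1].

### 1.2 Examples

Assumption 1.1 holds whenever $z_t$ has independent sub-Gaussian entries. This covers Gaussian data and the uniform coefficients used in [1]. Assumption 1.2 covers a moving foreground object of arbitrary intensity, provided it occludes each pixel for at most a fraction $b$ of the frames. It also covers missing entries whose locations depend on the data.

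To see why EVD is sensitive to $f$, take $P=[e_1,e_2]$. At a fraction $b$ of the times, let $w_t=\pm q(e_1'\ell_t)e_3$, using the two signs equally often. The expected empirical covariance is $\operatorname{diag}(\lambda^+,\lambda^-,q^2b\lambda^+,0,\dots,0)$. Once $q^2bf>1$, EVD ranks $e_3$ above $e_2$. Projecting out $e_1$, as cluster-EVD does, leaves this ranking unchanged.

## 2 A Lower Bound

An estimator is any map from $Y$ to an $n\times r$ basis matrix $\hat P$.

**Theorem 2.1 (lower bound).** *There are numerical constants $c>0$ and $K_0$ for which the following holds. Fix $\lambda_1\ge\dots\ge\lambda_r>0$, $n\ge2r$, $0<b\le1/2$, $0<q\le\infty$, $\alpha\ge6b^{-1}\log(8r)$, and an estimator. In each case below there is a model that satisfies Assumption 1.1 with $K=K_0$ and Assumption 1.2, has its $i$-th eigenvalue in $[\lambda_i,2\lambda_i]$ for every $i$, and gives the stated error with probability at least $1/3$.*

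1. *The $z_t$ are i.i.d. with $\|z_t\|_\infty\le2$, the corruptions are oblivious of level $q$, and*
$$\mathrm{SE}(\hat P,P)\ge c\min\Big\{1,\ q\sqrt b,\ b\sqrt{\log(e/b)\operatorname{tail}(2/b)/\lambda^-}\Big\}.$$
*Moreover, $\max_i\|P'e_i\|^2\le4r/n$ and $|\mathcal T_t|\le bn$ for all $t$.*

2. *The $z_t$ are standard Gaussian, and*
$$\mathrm{SE}(\hat P,P)\ge c\min\Big\{1,\ b\sqrt{\operatorname{tail}(4/b)/\lambda^-}\Big\}.$$

*Proof:* We split the coordinates into blocks of size about $1/b$ and make the data sum to zero on each block. Changing about one entry per block can then make every block sum proportional to the weakest coefficient, which tilts the weakest direction. The details are in the Supplementary Material, Sec. 6.

Part 1 lies within the bounded, linear model of [1]. Its last sentence shows that neither incoherence of $P$ nor sparsity of each $w_t$ removes the error.

## 3 Pivot-EVD

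Projecting out a strong direction mixes all the coordinates, and so it spreads the corruptions. We instead remove the strong directions by regressing on a few coordinates, which we call *pivots*. If there are only $c/b$ pivots, most samples have all of them clean. The regression residuals are then small, and clipping them limits what each corruption can do.

Throughout, let
$$\kappa:=1+\sqrt2K^2,\qquad \gamma:=(128\kappa^3)^{-2},\qquad c_0:=\gamma/4 .$$
The algorithms take an upper bound $\bar\lambda\ge\lambda^+$ and a precision $0<\varepsilon\le\bar\lambda$. The running time depends only logarithmically on $\bar\lambda/\varepsilon$.

### 3.1 Covariance envelope

Our basic routine estimates a covariance to within a constant factor. It tolerates a fraction $\gamma$ of arbitrary columns, together with errors of average absolute value $\nu_i$ in row $i$ of the other columns.

---
**Algorithm 1: Envelope**

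**Input:** a $d\times\alpha$ matrix $X$ and budgets $\nu_1,\dots,\nu_d\ge0$.

Set $\nu^2\leftarrow\varepsilon+\sum_i\nu_i^2$ and $Q\leftarrow\bar\lambda I$. Repeat $1+\lceil\log_2(\bar\lambda/\varepsilon)\rceil$ times:

1. Find $\omega_t\in[0,1]$, $x_t\in\mathbb R^d$ and symmetric matrices $H,H_t$, for $t=1,\dots,\alpha$, such that
   - (a) $\sum_t\omega_t\ge(1-\gamma)\alpha$, and $\sum_t|x_{t,i}-\omega_tX_{it}|\le\alpha\nu_i$ for every $i$;
   - (b) $0\preceq H\preceq Q$, and $H_t\succeq x_tx_t'$ for every $t$;
   - (c) $\frac1\alpha\sum_t\langle A,H_t-H\rangle^2\le2K^4\|Q^{1/2}AQ^{1/2}\|_F^2$ for every symmetric $A$.
2. Set $Q\leftarrow32\kappa^2\big(\frac1\alpha\sum_tx_tx_t'+5\nu^2I\big)$.

**Output:** $Q$.

---

Constraint (c) bounds the spectral norm of the matrix with columns $\operatorname{vec}(Q^{-1/2}(H_t-H)Q^{-1/2})$. Step 1 is therefore a semidefinite program (SDP). As is customary, we treat SDPs as solved exactly.

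Certifying fourth moments [12] and repeatedly shrinking an upper bound on the covariance [13] are established ideas in robust estimation. Outliers combined with perturbations that are small on average in every direction were studied in [14].

### 3.2 Pivot-EVD algorithm

For a set of coordinates $S$ and an index $i\notin S$, run Envelope with zero budgets on the rows $S\cup\{i\}$ of $Y$, and let $Q$ be its output. Minimize $u'Qu$ over vectors indexed by $S\cup\{i\}$ with $u_i=1$. Denote the minimum by $\widehat{\operatorname{res}}(i|S)$ and the minimizer, padded with zeros, by $u(i|S)$. Thus $u(i|S)'y_t$ is the residual of a robust regression of coordinate $i$ on $S$.

The constants $C_1$ and $C_2$ below are those of Lemmas 7.2 and 7.1 respectively.

---
**Algorithm 2: Pivot-EVD**

**Parameters:** $r,b,K,\bar\lambda,\varepsilon$.

Set $b\leftarrow\max(b,c_0/r)$, $k\leftarrow\lfloor\gamma/b\rfloor$, $S\leftarrow\emptyset$, and $\pi_i\leftarrow\varepsilon$ for $i=1,\dots,n$.

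1. *Choose the pivots.* Repeatedly carry out the first applicable rule, until none applies.
   - **Drop:** if some $i\in S$ has $\widehat{\operatorname{res}}(i|S\setminus i)<4C_1\pi_i$, remove it from $S$.
   - **Raise:** if $|S|=k$, compute $\frac1{4n}\sum_l\pi_l$ and add it to $\pi_i$ for every $i\in S$.
   - **Add:** if some $i\notin S$ has $\widehat{\operatorname{res}}(i|S)>8C_1^2\pi_i$, insert it in $S$.

2. *Clip the residuals.* For $i\in S$, set $X_{it}=Y_{it}$ and $\nu_i=0$. For $i\notin S$, let $u=u(i|S)$ and set
$$\tau_i=C_2\sqrt{\log(e/b)\,\widehat{\operatorname{res}}(i|S)},\qquad X_{it}=Y_{it}-u'y_t+\operatorname{clip}(u'y_t),\qquad \nu_i=8b\tau_i,$$
where $\operatorname{clip}$ is the projection onto $[-\tau_i,\tau_i]$.

3. Let $Q$ be the output of Envelope on $X$ with budgets $\nu_i$.

**Output:** $Q$ and the matrix $\hat P$ of its top $r$ eigenvectors.

---

For a known covariance, column subset selection gives $O(j)$ coordinates whose total residual variance is $O(\operatorname{tail}(j))$ [15]. Step 1 has to find such coordinates while seeing only small principal submatrices, each up to a constant factor. It combines volume-increasing exchanges, as in [16], with a reweighting in the spirit of [17].

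### 3.3 Main result

**Theorem 3.1 (pivot-EVD result).** *Let Assumptions 1.1 and 1.2 hold with $0<b\le c_0$. Pick $\delta\in(0,1)$ and define*
$$\alpha_0:=C\big(r+\log(1/\delta)\big)^2\log(2r/\delta),\qquad \rho^2:=b^2\log(e/b)\operatorname{tail}(c_0/b)+n\varepsilon .$$
*If $\alpha\ge\alpha_0$, then with probability at least $1-\delta$ the following hold for all admissible $W$ simultaneously.*

1. *Algorithm 2 stops after solving $O(n^2\log^3(2n\bar\lambda/\varepsilon))$ SDPs, each of size polynomial in $n$ and $\alpha$.*
2. $\Sigma\preceq Q\preceq C(\Sigma+\rho^2I)$.
3. $\mathrm{SE}(\hat P,P)\le C\rho/\sqrt{\lambda^-}$.

*Proof:* See the Supplementary Material, Sec. 7.

For $b>c_0$ the bound in part 3 holds for any $\hat P$, because then $\operatorname{tail}(c_0/b)\ge\lambda^-$. The term $n\varepsilon$ can be made as small as desired. Theorems 2.1 and 3.1 thus differ only in the leading constant and in the constant inside $\operatorname{tail}(\cdot)$.

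**Corollary 3.2.** *In the settings of Theorems 2.1 and 3.1, the following hold.*

1. *If $b\le c_0/r$, pivot-EVD has error at most $C\sqrt{n\varepsilon/\lambda^-}$, whatever $P$, $f$ and $q$ are. If $b>2/r$, no estimator has worst-case error tending to zero with $\alpha$, even for oblivious corruptions of any fixed level $q>0$.*
2. *If $\lambda_i\le g\lambda^-$ for all $i>c_0/b$, pivot-EVD has error at most $Cb\sqrt{gr\log(e/b)}+C\sqrt{n\varepsilon/\lambda^-}$, however large the other eigenvalues are.*

In particular, pivot-EVD solves the example of Sec. 1.2 for all $q$ and $f$ as soon as $b\le c_0/2$.

## 4 Discussion

**Comparing with simple-EVD and cluster-EVD.** To reach error $\epsilon$, the simple-EVD result of [1] needs $b\lesssim\epsilon^2/(qf)^2$ and $\alpha\gtrsim f^2r^2\log n/\epsilon^2$. The cluster-EVD result needs separated eigenvalue clusters, and it still requires $b\lesssim\epsilon/(q^2f)$. The sharpest later guarantee we know of, [3, Theorem 2.3], gives EVD the error
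$$O\big(qf\sqrt b+qf\sqrt{r\log n/\alpha}\big)$$
for bounded data, oblivious corruptions of level $q<2$, and $\alpha\gtrsim f^2r\log n$. Theorem 3.1 needs no bound on $q$ and no gaps between eigenvalues. Its error does not involve the largest $c_0/b$ eigenvalues.

These results also settle the role of $q$ for well-conditioned data. Suppose that $f\le2$, $\|z_t\|_\infty\le2$, $n\ge2r$ and $4/r\le b\le1/2$, and that the corruptions are oblivious of level $q<1$. Then $\operatorname{tail}(2/b)\ge r\lambda^-/2$. Combining the bound of [3] with our two theorems, the minimax error for large $\alpha$ is of order
$$\min\big\{q\sqrt b,\ b\sqrt{r\log(e/b)}\big\}.$$
EVD attains the first term and pivot-EVD the second.

**Comparison with robust PCA.** For deterministic supports, the standard guarantees [9, 10] recover all the $\ell_t$ exactly. They assume $\mu$-incoherence and a corrupted fraction $O(1/(\mu r))$ in each row and column. The method of [11] replaces incoherence by a general position assumption. The tracker of [3] allows more corruptions per row, but needs incoherence, the column bound and an initial estimate.

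We estimate only the subspace, and we assume nothing about $P$ or about the sparsity of the columns of $W$. This covers the sparse subspaces on which robust PCA failed in the experiments of [1]. For well-conditioned data, Corollary 3.2 also gives a small error throughout $1/r\ll b\ll1/\sqrt{r\log r}$, where exact recovery is impossible in the worst case.

**Comparison with cellwise-robust estimation.** Estimating each entry of $\Sigma$ robustly, as in [7], leaves errors of order $b\sqrt{\Sigma_{ii}\Sigma_{jj}}$. The resulting bound on the subspace error is $b\operatorname{tr}(\Sigma)/\lambda^-$, which can be of order $brf$. The operator-norm bounds of [8] assume corruptions that are independent of the data. The estimator that is optimal in [4] between $1/d$ and $1/\sqrt d$ relies on knowing the covariance of the covariates.

**Limitations.** Pivot-EVD is much slower than EVD, and our constants are far from practical. We have not tested it numerically. For small $f$ it can need more samples than the bound of [3]. Assumption 1.1 does not follow from the boundedness assumption of [1] alone, although it does when the coefficients are independent.

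## 5 Conclusions and Future Work

We determined the minimax subspace error of PCA-SDDC for corruptions of unrestricted size, and attained it in polynomial time. The error depends on the eigenvalues beyond index about $1/b$ and on none of the larger ones.

Three questions remain. For Gaussian data our bounds differ by a factor $\sqrt{\log(e/b)}$, and the lower bound uses corruptions that are not oblivious. When $q$ is bounded and $f$ is large, we do not know the optimal joint dependence on $q$ and the spectrum. Finally, it would be useful to replace the SDPs by a few EVDs.

# Supplementary Material

## 6 Proof of Theorem 2.1

We construct a data vector $\ell\in\operatorname{range}(P)$ and a corruption $w$ such that $\ell+w$ is a valid *uncorrupted* data vector for another subspace $\tilde P$. Each entry of $w$ will be nonzero with probability at most $b/2$.

### 6.1 The two subspaces

Let $m=\lceil2/b\rceil$ in part 1 and $m=\lceil4/b\rceil$ in part 2. In either case the tail in the statement is at most $T:=\sum_{i\ge m}\lambda_i$. If $r<m$ there is nothing to prove, so assume that $N:=\lfloor(r-1)/(m-1)\rfloor\ge1$.

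Split the indices $1,\dots,N(m-1)$ into $N$ consecutive groups of size $m-1$. Let $\mu_l=\lambda_{l(m-1)}$ be the smallest eigenvalue in group $l$. It is at least as large as each of the next $m-1$ eigenvalues. Since $(N+1)(m-1)\ge r$, this gives
$$\sum_l\mu_l\ge T/m. \tag{1}$$

Let $U$ be the $m\times(m-1)$ cosine matrix with entries $U_{ij}=\sqrt{2/m}\cos(\pi(i-\frac12)j/m)$. It satisfies
$$U'U=I,\qquad UU'=I-\mathbf 1\mathbf 1'/m,\qquad |U_{ij}|\le\sqrt{2/m}.$$
We first work in dimension $n_0=r+N\le2r$. Let $P$ be block diagonal, with $N$ copies of $U$ followed by an identity matrix of size $r-N(m-1)\ge1$. Its last column is $e_{n_0}$.

For a number $h>0$, let $\psi$ be the vector equal to $h\sqrt{\mu_l/\lambda^-}\,\mathbf 1/m$ on the $l$-th block of $m$ coordinates, and zero outside the blocks. Then $P'\psi=0$. By (1), $\theta:=\|\psi\|$ satisfies
$$\theta^2=\frac{h^2\sum_l\mu_l}{m\lambda^-}\ge\frac{h^2T}{m^2\lambda^-}. \tag{2}$$
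Obtain $\tilde P$ from $P$ by replacing the last column with $(e_{n_0}+\psi)/\sqrt{1+\theta^2}$. We will always have $\theta\le1$, so
$$\mathrm{SE}(\tilde P,P)=\theta/\sqrt{1+\theta^2}\ge2\theta/3. \tag{3}$$

### 6.2 The construction for part 1

Take the largest $h$ with $h^2\le\log m$, $\theta\le1$ and $\theta\sqrt m\le q$. By (2),
$$\theta\ge\min\Big\{1,\ q/\sqrt m,\ m^{-1}\sqrt{T\log m/\lambda^-}\Big\}.$$
This has the required order, since $m\le3/b$ and $\log m\ge\frac12\log(e/b)$.

Let $z$ have i.i.d. uniform $\pm1$ entries $z_1,\dots,z_r$, and let $\ell=P\Lambda^{1/2}z$. Independently, choose a uniform position $J_l$ in each block. Let $w$ equal $h\sqrt{\mu_l}\,z_r$ at these positions and zero elsewhere. Since $z_r=e_{n_0}'\ell/\sqrt{\lambda^-}$, we have $w=I_{\mathcal T}M_s\ell$, where $\mathcal T$ is the set of chosen positions and $\|M_sP\|=\theta\sqrt m\le q$. Each entry of $w$ is nonzero with probability at most $1/m\le b/2$.

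Put $\xi_l=hU'e_{J_l}$. It has mean zero and covariance $(h^2/m)I$. Using $e_J=UU'e_J+\mathbf 1/m$, we get $\ell+w=\tilde P\tilde a$. Here $\tilde a$ is obtained from $\Lambda^{1/2}z$ by adding $\sqrt{\mu_l}\,z_r\xi_l$ to group $l$ and multiplying the last entry by $\sqrt{1+\theta^2}$.

The vector $\tilde a$ has mean zero and a diagonal covariance $\tilde\Lambda$. Its entries are $\lambda_i+\mu_lh^2/m$ in group $l$, $(1+\theta^2)\lambda^-$ in the last position, and $\lambda_i$ elsewhere. Hence $\Lambda\preceq\tilde\Lambda\preceq2\Lambda$. The vector $\tilde z=\tilde\Lambda^{-1/2}\tilde a$ satisfies $\|\tilde z\|_\infty\le1+h\sqrt{2/m}\le2$.

It remains to check Assumption 1.1 for $\tilde z$. We can write $\tilde z=z_rB\zeta$, where $B$ is deterministic with $\|B\|\le\sqrt2$ and
$$\zeta=(z_rz_1,\ \dots,\ z_rz_{r-1},\ 1,\ \xi_1,\ \dots,\ \xi_N).$$
The sign $z_r$ affects neither inequality of the assumption, so it suffices to prove both for $\zeta$. The listed pieces $\zeta_{(i)}$ are independent and have second moment matrices at most $I$. All but the constant piece are centered.

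For a unit vector $v$, the vector $u=Uv$ is also a unit vector. Convexity gives
$$\mathbb E e^{(v'\xi_l)^2}=\frac1m\sum_ie^{h^2u_i^2}\le1+\frac{e^{h^2}-1}{m}\le2 .$$
So each piece is sub-Gaussian with a numerical constant. By independence, so is $\zeta$ [18, Lemma 5.9].

For symmetric $A$, since $h^4\le m$,
$$\mathbb E(\xi_l'A\xi_l)^2=\frac{h^4}{m}\sum_i(UAU')_{ii}^2\le\|A\|_F^2 .$$
Now expand a quadratic form in $\zeta$ by pieces:
$$\zeta'A\zeta=\sum_i\zeta_{(i)}'A_{ii}\zeta_{(i)}+2\sum_{i<j}\zeta_{(i)}'A_{ij}\zeta_{(j)} .$$
The terms of the first sum are independent, with variances at most $\|A_{ii}\|_F^2$. Those of the second are centered and uncorrelated, with variances at most $\|A_{ij}\|_F^2$. Hence $\operatorname{Var}(\zeta'A\zeta)\le4\|A\|_F^2$, as needed.

### 6.3 The construction for part 2

Take the largest $h\le1$ with $\theta\le1$. By (2), $\theta\ge\min\{1,m^{-1}\sqrt{T/\lambda^-}\}$, and $m\le5/b$. We use the following coupling, due to [4, Lemma 3.1], and recall its proof.

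**Fact 6.1.** *The laws $\mathcal N(0,UU')$ and $\mathcal N(\Delta\mathbf 1/m,UU')$ can be coupled so that each coordinate differs with probability at most $(1+|\Delta|)/m$.*

*Proof.* The first $m-1$ coordinates have precision matrix $I+\mathbf 1\mathbf 1'$, so each has conditional variance $1/2$ given the other $m-2$. Shift their means by $\Delta/m$, one at a time. At each step, keep the other $m-2$ coordinates fixed and couple the two conditional laws maximally. The shifted coordinate changes with probability at most $|\Delta|/m$. Then choose the last coordinate to make the sum equal $\Delta$. Finally, apply the same uniformly random permutation to both vectors. ∎

Let $\ell=P\Lambda^{1/2}z$ with $z$ standard Gaussian. Its $l$-th block can be written as $\sqrt{\mu_l}\,x_l$ plus an independent Gaussian vector, where $x_l\sim\mathcal N(0,UU')$. Given $z_r$, replace each $x_l$ by its partner in Fact 6.1 with $\Delta=hz_r$, and call the result $\ell+w$.

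This vector has the law of $\ell+\sqrt{\lambda^-}z_r\psi$. It is therefore a centered Gaussian on $\operatorname{range}(\tilde P)$ with eigenvalues $\lambda_1,\dots,\lambda_{r-1},(1+\theta^2)\lambda^-$. Each entry of $w$ is nonzero with probability at most $(1+\mathbb E|z_r|)/m\le b/2$.

### 6.4 Completing the proof

To pass to $\mathbb R^n$, repeat each coordinate $n_1=\lfloor n/n_0\rfloor$ times, divide by $\sqrt{n_1}$, and pad with zeros. This isometry preserves $q$, the spectra and (3). The squared row norms of $P$ and $\tilde P$ become at most $1/n_1\le4r/n$. In part 1, $|\mathcal T|=n_1N\le n/m\le bn$.

Draw i.i.d. copies $(\ell_t,w_t)$, and let $\mathcal V$ be the event that Assumption 1.2 holds. A Chernoff bound and a union bound over the $n_0$ original rows give $\mathbb P(\mathcal V^c)\le2re^{-b\alpha/6}\le1/4$.

If $\mathrm{SE}(\hat P,\tilde P)\ge\theta/3$ with probability at least $1/3$, the uncorrupted model with subspace $\tilde P$ proves the theorem. Otherwise, (3) and the triangle inequality give
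$$\mathbb P\big(\mathrm{SE}(\hat P,P)\ge\theta/3\ \text{ and }\ \mathcal V\big)\ge\tfrac23-\tfrac14>\tfrac13 .$$
For part 2, use this model with $W$ reset to zero outside $\mathcal V$. For part 1, the event $\mathcal V$ depends only on the sets $\mathcal T_t$, which are independent of the $\ell_t$. So some deterministic choice of these sets in $\mathcal V$ gives error at least $\theta/3$ with probability at least $1/3$. ∎

## 7 Proof of Theorem 3.1

### 7.1 Overall idea

Probability enters only through three properties of the $z_t$ (Lemma 7.1). These involve neither $P$, $\Lambda$ nor $W$, so they serve every call to Envelope at once. Given them, Envelope is accurate to a constant factor (Lemma 7.2). This accuracy suffices to find pivots whose total residual variance is of order $\operatorname{tail}(c_0/b)$ (Lemma 7.4). After clipping, the average error in each row is about $b$ times the scale of its residual, and a last call to Envelope finishes the proof.

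Replacing $b$ by $\max(b,c_0/r)$ preserves Assumption 1.2. It also leaves $\rho$ unchanged, because $\operatorname{tail}(r)=0$. So assume $c_0/r\le b\le c_0$, and put
$$s=\lceil b\alpha\rceil,\qquad j=\lfloor k/4\rfloor=\lfloor c_0/b\rfloor .$$
Since $\alpha\ge\alpha_0$, we have $b\alpha\ge1$ and so $s\le2b\alpha$.

### 7.2 Main lemmas

**Lemma 7.1.** *There is a constant $C_2$ such that, if $\alpha\ge\alpha_0$, the following hold with probability at least $1-\delta$ for all vectors $v$, all symmetric $A$, and all sets $\mathcal A$ of at most $s$ time instants:*

- (R1) $\ \frac12\|v\|^2\le\frac1\alpha\sum_t(v'z_t)^2\le2\|v\|^2$;
- (R2) $\ \frac1\alpha\sum_t(z_t'Az_t-\operatorname{tr}A)^2\le2K^4\|A\|_F^2$;
- (R3) $\ \sum_{t\in\mathcal A}|v'z_t|\le C_2\,s\sqrt{\log(e/b)}\,\|v\|$.

*Proof.* See Sec. 8. ∎

For the rest of this section, assume (R1)–(R3).

**Lemma 7.2.** *Let $G$ be a $d\times r$ matrix with $\Gamma:=GG'\preceq\bar\lambda I$. Suppose that some set $\mathcal G$ of at least $(1-\gamma)\alpha$ time instants satisfies*
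$$\sum_{t\in\mathcal G}|X_{it}-(Gz_t)_i|\le\alpha\nu_i\quad\text{for every }i. \tag{4}$$
*Then every SDP in Algorithm 1 is feasible, and, for a constant $C_1$, its output satisfies*
$$\Gamma+\nu^2I\preceq Q\preceq C_1(\Gamma+\nu^2I).$$

*Proof.* Consider an iteration that starts from a positive definite $Q\succeq\Gamma$, and let $Q^+$ be its result. We show that the SDP is feasible and that
$$\Gamma+\nu^2I\preceq Q^+\preceq\tfrac12Q+C(\Gamma+\nu^2I). \tag{5}$$
The lemma follows by induction, since the iterations reduce the contribution of the initial $\bar\lambda I$ to at most $\varepsilon I\preceq\nu^2I$.

*Feasibility.* Take $\omega_t=1$ on $\mathcal G$ and $\omega_t=0$ elsewhere. Take $x_t=\omega_tGz_t$, $H_t=Gz_tz_t'G'$ and $H=\Gamma$. Then (a) follows from (4), and (b) is clear. Since $\Gamma\preceq Q$, we have $G=Q^{1/2}O$ with $\|O\|\le1$. Hence $\|G'AG\|_F\le\|Q^{1/2}AQ^{1/2}\|_F$, and (R2) applied to $G'AG$ gives (c).

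*Consequences of the constraints.* Fix any feasible solution and a unit vector $u$. Write
$$\xi_t=u'x_t,\qquad \zeta_t=u'Gz_t,\qquad \sigma^2=u'\Gamma u .$$
By (b), $\xi_t^2\le u'H_tu$ and $0\le u'Hu\le u'Qu$. Apply Minkowski's inequality, first with (c) for $A=uu'$ and then with (R2) for $A=G'uu'G$. This gives
$$\Big(\frac1\alpha\sum_t\xi_t^4\Big)^{1/2}\le\kappa\,u'Qu,\qquad \Big(\frac1\alpha\sum_t\zeta_t^4\Big)^{1/2}\le\kappa\sigma^2. \tag{6}$$
By (a), (4) and Cauchy–Schwarz,
$$\frac1\alpha\sum_{t\in\mathcal G}|\xi_t-\omega_t\zeta_t|\le2\sum_i|u_i|\nu_i\le2\nu. \tag{7}$$
We will also use Hölder's inequality in the form
$$\sum_ta_t^2\le\Big(\sum_t|a_t|\Big)^{2/3}\Big(\sum_ta_t^4\Big)^{1/3}. \tag{8}$$

*Lower bound in (5).* By (R1), (6) and (8), $\frac1\alpha\sum_t|\zeta_t|\ge\sigma/(3\kappa)$. Let $\tilde\omega_t=\omega_t$ on $\mathcal G$ and $\tilde\omega_t=0$ elsewhere. Then $\sum_t(1-\tilde\omega_t)\le2\gamma\alpha$, so Cauchy–Schwarz and (R1) give
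$$\frac1\alpha\sum_t(1-\tilde\omega_t)|\zeta_t|\le2\sqrt\gamma\,\sigma\le\frac{\sigma}{12\kappa}.$$
With (7), this yields $\frac1\alpha\sum_t|\xi_t|\ge\sigma/(4\kappa)-2\nu$. Therefore
$$\sigma^2\le32\kappa^2\Big(\frac1\alpha\sum_t\xi_t^2+4\nu^2\Big)\le u'Q^+u-\nu^2 .$$

*Upper bound in (5).* By (7) and (R1),
$$\frac1\alpha\sum_{t\in\mathcal G}|\xi_t|\le\sqrt2\sigma+2\nu\le\sqrt{8(\sigma^2+\nu^2)} .$$
Use (8) on $\mathcal G$ and Cauchy–Schwarz on its complement. With (6), we get
$$\frac1\alpha\sum_t\xi_t^2\le2(\sigma^2+\nu^2)^{1/3}(\kappa\,u'Qu)^{2/3}+\sqrt\gamma\,\kappa\,u'Qu .$$
Multiply by $32\kappa^2$. The second term becomes exactly $\frac14u'Qu$. By Young's inequality, the first becomes at most $\frac14u'Qu+C(\sigma^2+\nu^2)$. Adding $160\kappa^2\nu^2$ proves the upper bound. ∎

Let $\Sigma_\varepsilon=\Sigma+\varepsilon I$, and let $g_1,\dots,g_n$ be the columns of $\Sigma_\varepsilon^{1/2}$. Let $\operatorname{res}(i|S)$ be the squared distance from $g_i$ to the span of $\{g_l:l\in S\}$. Equivalently, it is the minimum of $u'\Sigma_\varepsilon u$ over vectors supported on $S\cup\{i\}$ with $u_i=1$.

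If $|S|<k$, then at most $kb\alpha\le\gamma\alpha$ columns are corrupted in the rows $S\cup\{i\}$. Lemma 7.2 therefore applies with zero budgets, taking $G$ to be those rows of $P\Lambda^{1/2}$. It gives
$$\operatorname{res}(i|S)\le u(i|S)'\,\Sigma_\varepsilon\,u(i|S)\le\widehat{\operatorname{res}}(i|S)\le C_1\operatorname{res}(i|S). \tag{9}$$
Algorithm 2 evaluates $\widehat{\operatorname{res}}$ only for such sets, because Add is reached only when $|S|<k$.

Let $\Pi$ be the projector onto the span of $j$ top eigenvectors of $\Sigma_\varepsilon$, and put $d_i=\|(I-\Pi)g_i\|^2$. Then
$$\sum_id_i\le D:=\operatorname{tail}(c_0/b)+n\varepsilon .$$

**Lemma 7.3.** *If a set $F$ satisfies $\operatorname{res}(i|F\setminus i)\ge4d_i$ for every $i\in F$, then $|F|\le2j$.*

*Proof.* For $i\in F$, let $\phi_i$ be the unit vector along the component of $g_i$ orthogonal to the other $g_l$, $l\in F$. Let $\Phi$ have columns $\phi_i$, and let $B$ have columns $g_i/\sqrt{\operatorname{res}(i|F\setminus i)}$. Then $\Phi'B=I$.

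The matrix $\Phi'(I-\Pi)B=I-\Phi'\Pi B$ acts as the identity on the null space of $\Pi B$, which has dimension at least $|F|-j$. So its nuclear norm is at least $|F|-j$. That norm is also at most
$$\|\Phi\|_F\,\|(I-\Pi)B\|_F\le\sqrt{|F|}\sqrt{|F|/4}=|F|/2 .$$
Hence $|F|\le2j$. ∎

**Lemma 7.4.** *Step 1 of Algorithm 2 stops after $O(n\log^2(2n\bar\lambda/\varepsilon))$ applications of its rules. At that point, $|S|<k$ and*
$$\sum_{i\notin S}\widehat{\operatorname{res}}(i|S)\le48C_1^2D .$$

*Proof.* We first bound the weights. Call an increment of $\pi_i$ *useful* if $\pi_i<d_i$ just before it.

At a Raise, Drop does not apply. So (9) gives $\operatorname{res}(i|S\setminus i)\ge4\pi_i$ for all $i\in S$. Let $F=\{i\in S:\pi_i\ge d_i\}$. For $i\in F$,
$$\operatorname{res}(i|F\setminus i)\ge\operatorname{res}(i|S\setminus i)\ge4d_i .$$
By Lemma 7.3, $|F|\le2j\le k/2$. Thus at least half of the weight added in each Raise is useful.

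Let $p=\sum_i\pi_i$ at any moment. Every increment so far has been at most $p/(4n)$. Hence the useful increments of $\pi_i$ total at most $d_i+p/(4n)$. Summing over $i$ gives $p-n\varepsilon\le2(D+p/4)$, and so
$$p\le2n\varepsilon+4D\le6D\le12n\bar\lambda. \tag{10}$$

Next we count the steps. Let $L=\log(2n\bar\lambda/\varepsilon)$. A Raise requires $k\le n$ and multiplies $p$ by $1+k/(4n)$. By (10), there are $O(nL/k)$ of them.

Between Raises the weights are fixed. Consider
$$\Psi(S)=\frac{\det(I_S'\Sigma_\varepsilon I_S)}{\prod_{i\in S}4C_1\pi_i},\qquad \Psi(\emptyset)=1 .$$
Inserting $i$ multiplies $\Psi$ by $\operatorname{res}(i|S)/(4C_1\pi_i)$. By (9), each Add more than doubles $\Psi$, and each Drop increases it. The eigenvalues of $\Sigma_\varepsilon$ and the weights all lie in $[\varepsilon,12n\bar\lambda]$, so $|\log\Psi|=O(\min(k,n)L)$.

Thus there are $O(\min(k,n)L)$ Adds in each stretch without a Raise, and $O(nL^2)$ Adds in all. There are no more Drops than Adds. This proves the bound on the number of steps.

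At the end neither Raise nor Add applies. So $|S|<k$, and $\widehat{\operatorname{res}}(i|S)\le8C_1^2\pi_i$ for all $i\notin S$. Sum over $i$ and use (10). ∎

### 7.3 Proof of Theorem 3.1

Each application of a rule needs at most $n$ calls to Envelope, and each call solves $O(\log(2\bar\lambda/\varepsilon))$ SDPs. So the count in part 1 follows from Lemma 7.4.

For part 2, let $\mathcal G$ be the set of times at which no pivot is corrupted. Then $|\mathcal G|\ge(1-kb)\alpha\ge(1-\gamma)\alpha$. We verify (4) with $G=P\Lambda^{1/2}$. It is immediate for $i\in S$.

Fix $i\notin S$, and let $u=u(i|S)$ and $\zeta_t=u'\ell_t$. By (9), $\zeta_t=v'z_t$ for a vector $v$ with $\|v\|^2=u'\Sigma u\le\widehat{\operatorname{res}}(i|S)$. By (R3), any $s$ of the numbers $|\zeta_t|$ sum to at most $s\tau_i$. Let $\mathcal A$ index the $s$ largest of them, so that $|\zeta_t|\le\tau_i$ outside $\mathcal A$. Let $\mathcal B$ be the set of at most $s$ times at which row $i$ is corrupted.

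For $t\in\mathcal G$ we have $u'y_t=\zeta_t+W_{it}$, and therefore
$$X_{it}-\ell_{t,i}=\operatorname{clip}(\zeta_t+W_{it})-\zeta_t .$$
This is zero outside $\mathcal A\cup\mathcal B$, and its absolute value never exceeds $\tau_i+|\zeta_t|$. Hence
$$\sum_{t\in\mathcal G}|X_{it}-\ell_{t,i}|\le4s\tau_i\le8b\alpha\tau_i=\alpha\nu_i ,$$
which is (4). By Lemma 7.4,
$$\nu^2=\varepsilon+64C_2^2\,b^2\log(e/b)\sum_{i\notin S}\widehat{\operatorname{res}}(i|S)\le C\rho^2 .$$
Lemma 7.2 now gives part 2.

For part 3, note that $\Sigma$ has rank $r$. By part 2, the $(r+1)$-th eigenvalue of $Q$ is at most $C\rho^2$. So every unit vector $u$ orthogonal to $\operatorname{range}(\hat P)$ satisfies
$$\lambda^-\|P'u\|^2\le u'\Sigma u\le u'Qu\le C\rho^2 .$$
The maximum of $\|P'u\|$ over such $u$ is $\mathrm{SE}(\hat P,P)$. ∎

## 8 Proof of the Concentration Lemma, Lemma 7.1

We use one elementary bound. Suppose that $x\in\mathbb R^r$ satisfies $\mathbb E\exp((v'x)^2/\sigma^2)\le2$ for all unit $v$. A union bound over a $\frac12$-net of the sphere, of size at most $5^r$, gives
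$$\mathbb P\big(\|x\|>C\sigma\sqrt{r+a}\big)\le e^{-a}\quad\text{for all }a\ge0. \tag{11}$$

*Proof of (R1).* By [18, Theorem 5.39], with probability at least $1-2e^{-ca^2}$, all singular values of the matrix with rows $z_t'$ lie within $C\sqrt r+a$ of $\sqrt\alpha$. Since $\alpha\ge C(r+\log(8/\delta))$, (R1) fails with probability at most $\delta/4$.

*Proof of (R2).* Let $\xi_t=\operatorname{vec}(z_tz_t'-I)$. By Assumption 1.1, $\mathbb E\xi_t\xi_t'\preceq K^4I$. Also, $\|\xi_t\|^2\le\|z_t\|^4+r$. By (11), with probability at least $1-\delta/4$,
$$\max_t\|\xi_t\|^2\le R:=C\big(r+\log(4\alpha/\delta)\big)^2. \tag{12}$$

We use the matrix Chernoff bound [19, Theorem 1.1] in the following form. If independent $d\times d$ matrices satisfy $0\preceq Z_t\preceq RI$ and $\sum_t\mathbb EZ_t\preceq\mu I$, then
$$\mathbb P\Big(\Big\|\sum_tZ_t\Big\|\ge2\mu\Big)\le d\,(e/4)^{\mu/R}.$$
Apply it with $Z_t=\xi_t\xi_t'\,\mathbf 1\{\|\xi_t\|^2\le R\}$, $d=r^2$ and $\mu=\alpha K^4$. The probability is at most $\delta/4$ once $\alpha\ge CR\log(2r/\delta)$.

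This last condition follows from $\alpha\ge\alpha_0$ when the constant in $\alpha_0$ is large enough. Indeed, $\alpha_0\ge C\log^3(2r/\delta)$, which absorbs the term $\log^2\alpha$ in $R$. On the event (12) no truncation occurs. So (R2) fails with probability at most $\delta/2$.

*Proof of (R3).* It suffices to bound $\|\sum_{t\in\mathcal A}\pm z_t\|$ over all sets with $|\mathcal A|=s$ and all choices of signs. There are at most $(2e\alpha/s)^s\le(2e/b)^s$ such sums. By independence, each satisfies the hypothesis of (11) with $\sigma=C\sqrt s$ [18, Lemma 5.9].

Apply (11) with $a=s\log(2e/b)+\log(4/\delta)$, and note that $s\ge c_0\alpha/r\ge r+\log(4/\delta)$. With probability at least $1-\delta/4$, all the sums have norm at most $C_2s\sqrt{\log(e/b)}$.

The three failure probabilities add up to at most $\delta$. ∎
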